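\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\hb}{\widehat b}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\VBEGE}{\textnormal{VB-EGE}}

\title{Gaps as Lightest Edges: A Short Proof for\\
Pareto Frontier Identification in Multi-Objective LLM Arenas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

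\begin{abstract}
Vector-Borda Empirical-Gap Elimination (VB-EGE), due to Shan, Ai and Ren,
finds the Pareto frontier of a set of language models from noisy pairwise
comparisons. Its sample complexity is governed by classification gaps that
are defined in one way for Pareto models and in another way for dominated
models, and the existing analysis follows the two kinds of model separately.
We show that both definitions are the same quantity: the weight of the
lightest edge incident to the model in a weighted directed graph. This
identity and one lemma on deleting a vertex give a short, self-contained
proof of the main theorem of Shan, Ai and Ren, with the same algorithm,
hypotheses and constants. The proof also shows that the inner loop of VB-EGE
amounts to a single thresholding step. For completeness, we include the
matching minimax lower bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

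Arenas evaluate large language models (LLMs) by asking people which of two
responses they prefer \citep{chiang2024}. When several abilities matter, there
may be no best model, and one looks instead for the models that no competitor
beats on every objective. \citet{shan2026} proposed an adaptive procedure for
this task, VB-EGE. Their main theorem states that, with high probability, it
finds exactly these models, and that the number of comparisons spent on each
model is of the order of its inverse squared classification gap, up to a
logarithm.

The probabilistic part of that theorem is a union bound. The length of its
proof comes from the deterministic part. The gap of a model is given by one of
two formulas, according to whether the model is dominated, and both sampling
noise and the removal of other models can change which formula applies. Must
the analysis keep track of this? We show that it need not, because the two
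formulas are instances of a single one.

\subsection{Problem formulation}
\label{sec:problem}

We work in the setting of \citet{shan2026}. There are $K\ge2$ models and
$d\ge1$ objectives, and model $i\in[K]$ has an unknown score $\theta_{i,r}$ on
objective $r\in[d]$. In each round the learner picks a query $(i,j,r)$ with
$i\ne j$, using past outcomes and possibly its own randomness. Given the past
and the query, $i$ wins with the Bradley--Terry probability
$\sigma(\theta_{i,r}-\theta_{j,r})$, where $\sigma(u):=1/(1+e^{-u})$
\citep{bradley1952}. For $B>0$, put
\[
 \Theta_{B,d}:=\Bigl\{\theta\in(\R^d)^K:
   \max_{i,j,r}|\theta_{i,r}-\theta_{j,r}|\le2B\Bigr\},
 \qquad
 \kappa_B:=\inf_{|u|\le2B}\sigma'(u)=\sigma(2B)\bigl(1-\sigma(2B)\bigr).
\]
Thus $\kappa_B$ stays away from zero when $B$ is bounded.

\begin{definition}[Strict Pareto frontier]
In an array $x\in(\R^d)^K$, model $j$ \emph{dominates} model $i$ if
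$x_{j,r}>x_{i,r}$ for every $r$. The frontier $\calP(x)$ is the set of
undominated models.
\end{definition}

\begin{definition}[$\delta$-correctness]
Let an algorithm $\mathsf A$ stop after $\tau\le\infty$ queries and output
$\widehat\calP$. It is \emph{$\delta$-correct} on a class of instances if
$\P_\theta(\tau<\infty,\ \widehat\calP=\calP(\theta))\ge1-\delta$ for each
$\theta$ in the class.
\end{definition}

The cost of $\mathsf A$ is measured by the quantile
$Q_{\theta,\delta}(\mathsf A):=
\inf\{T\in\mathbb N_0:\P_\theta(\tau\le T)\ge1-\delta\}$.

\subsection{Our contributions}

Our contribution is a simpler proof of Theorem~3.1 of \citet{shan2026}, which
is restated below as Theorem~\ref{thm:upper}. It has two ingredients.

First, we give each ordered pair of models a weight and show that the gap of
\emph{every} model is the least weight of an edge entering or leaving it
(Lemma~\ref{lem:edge}). The formula for a weight makes no reference to the
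frontier. Its behavior under noise and under the passage from latent scores to
win rates can be read off directly, so neither needs a lemma about gaps.

Second, we show that deleting the model selected by VB-EGE changes no true
weight among the remaining models (Lemma~\ref{lem:deletion}). One inequality
proves this, whether the deleted model is accepted or rejected and whatever
the status of the remaining models. The bound on the stopping time then comes
from following a single edge through the chain of
inequalities~\eqref{eq:chain}.

The original proof uses nine lemmas and two propositions. Ours uses three
short lemmas, and Table~\ref{tab:comparison} shows which arguments disappear.
We use no result of \citet{shan2026} without proof. The only inequality that
we import for the upper bound is Hoeffding's.

\begin{table}[htbp]
\centering
\caption{Deterministic steps in the proof of the upper bound.}
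\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}p{0.56\textwidth}p{0.39\textwidth}@{}}
\toprule
\citet{shan2026} & This paper\\
\midrule
Each dominated model has a Pareto witness (Lemma B.2)
 & Not needed\\ \addlinespace
Borda gaps bound latent gaps, by three margin comparisons and a split on
Pareto status (Lemma B.3)
 & Termwise comparison of weights, \eqref{eq:scale}\\ \addlinespace
Removals are correct and witnesses stay active, by splits on true and
empirical status (Lemmas B.5, B.7, B.8)
 & Lemma~\ref{lem:deletion}, valid for an arbitrary active set\\ \addlinespace
A large true gap forces a large empirical gap, by nested splits on the status
of two models (Lemma B.10)
 & A weight moves by at most $4\rho$, \eqref{eq:perturb}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\label{sec:related-work}

Our argument draws on work in two areas, pairwise comparisons and Pareto set
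identification.

\paragraph{Pure exploration from pairwise comparisons.}
Estimating a Borda score by comparing with a random opponent is standard
\citep{jamieson2015}. The vector version, the algorithm, and all three
statements in Section~\ref{sec:theory} are due to \citet{shan2026}. We keep
their confidence event, their slope calculation for Borda scores, their use of
the superadditivity of margins, and their lower-bound construction.
\citet{cheng2027} study objective-wise comparisons without latent scores,
using a different algorithm and different gaps.

\paragraph{Pareto set identification.}
What we call the depth of a model is the Pareto suboptimality gap of
\citet{drugan2013}. The classification gaps come from \citet{auer2016}, and we
start from the form given by \citet[Lemma~1]{kone2024}. Our edge weight already
occurs as a term in their formula for the gap of a Pareto arm. The observation
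we add is that the same minimum over incident edges also gives the gap of a
dominated arm. We have not seen it in the literature, which works with the
two-case definition \citep{kone2023,kone2024,kone2025,xue2026}.

Empirical-gap elimination and its tie-breaking rule are due to
\citet{kone2024}. The analyses in \citet{kone2024,kone2025} and
\citet{shan2026} assign to each dominated arm a Pareto arm that dominates it by
the largest margin, and prove that this witness stays active as long as the
dominated arm does. The preservation of depths in Lemma~\ref{lem:deletion} is
our counterpart of their invariant.

\section{Vector-Borda Empirical-Gap Elimination on a weighted graph}
\label{sec:method}

This section recalls VB-EGE and states one lemma for each of its three
components. The proofs are in Appendix~\ref{app:supporting}.

\paragraph{Notation.}
We use $u^+:=\max\{u,0\}$ and $u\wedge v:=\min\{u,v\}$. The relative entropy
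between Bernoulli laws with means $p$ and $q$ is $\kl(p,q)$. The symbols
$\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

\subsection{The vector-Borda reduction}

A \emph{focal comparison} for $(i,r)$ is the query $(i,J,r)$ with a fresh
opponent $J$, uniform on $[K]\setminus\{i\}$. Given the past, model $i$ wins it
with probability equal to its \emph{Borda score}
\[
 b_{i,r}:=\frac1{K-1}\sum_{j\ne i}\sigma(\theta_{i,r}-\theta_{j,r})\in[0,1].
\]

\begin{lemma}[Borda differences]
\label{lem:borda}
If $\theta\in\Theta_{B,d}$, then $\calP(b)=\calP(\theta)$, and
$(b_{i,r}-b_{j,r})^+\ge\kappa_B(\theta_{i,r}-\theta_{j,r})^+$ for all $i,j,r$.
\end{lemma}

\subsection{Pareto classification gaps}

For an array $x$, a set $S\subseteq[K]$ and $i,j\in S$, define the
\emph{margins} and the \emph{depth} by
\[
 m_x(i,j):=\min_{r\in[d]}(x_{j,r}-x_{i,r}),\qquad
 M_x(i,j):=-m_x(i,j),\qquad
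 D_{i,S}(x):=\max_{k\in S}m_x(i,k).
\]
The maximum includes $k=i$. Hence the depth is nonnegative, and it is zero
exactly when no model of $S$ dominates $i$. In this notation, the gaps of
\citet{shan2026} read as follows.

\begin{definition}[Classification gaps]
\label{def:gap}
For $|S|\ge2$ and $i\in S$,
\[
 \Delta_{i,S}(x):=
 \begin{cases}
  D_{i,S}(x), & D_{i,S}(x)>0,\\[1mm]
  \displaystyle\min_{j\in S\setminus\{i\}}
  \bigl\{M_x(i,j)\wedge[M_x(j,i)^++D_{j,S}(x)]\bigr\}, & D_{i,S}(x)=0.
 \end{cases}
\]
\end{definition}

We drop the subscript $S$ when $S=[K]$, and write
$\Delta_i^\theta:=\Delta_i(\theta)$. An \emph{edge} of $S$ is an ordered pair
$(i,j)$ of distinct models in $S$, and it is \emph{incident} to both $i$ and
$j$. Its \emph{weight} is
\begin{equation}
\label{eq:weight}
 w_{x,S}(i,j):=D_{i,S}(x)+M_x(i,j)^+
 =\max_{k\in S}\min_{r}(x_{k,r}-x_{i,r})^+
  +\max_{r}(x_{i,r}-x_{j,r})^+ .
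\end{equation}

\begin{lemma}[A gap is a lightest edge]
\label{lem:edge}
For every array $x$, every $S$ with $|S|\ge2$, and every $i\in S$,
\[
 \Delta_{i,S}(x)=\min_{j\in S\setminus\{i\}}
 \bigl\{w_{x,S}(i,j)\wedge w_{x,S}(j,i)\bigr\}.
\]
\end{lemma}

We need two properties of the weights. Applying Lemma~\ref{lem:borda} to each
positive part on the right of~\eqref{eq:weight} gives, for
$\theta\in\Theta_{B,d}$ and every edge $e$,
\begin{equation}
\label{eq:scale}
 w_b(e)\ge\kappa_B\,w_\theta(e).
\end{equation}
Next, call $x$ and $y$ \emph{$\rho$-close on $S$} if $|x_{i,r}-y_{i,r}|\le\rho$
for all $(i,r)\in S\times[d]$. A difference of two entries then moves by at
most $2\rho$, and so does any maximum or minimum of such differences. Thus,
within $S$,
\begin{equation}
\label{eq:perturb}
 |m_x(i,j)-m_y(i,j)|\le2\rho,\qquad
 |D_{i,S}(x)-D_{i,S}(y)|\le2\rho,\qquad
 |w_{x,S}(e)-w_{y,S}(e)|\le4\rho .
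\end{equation}

\subsection{Phased vector-Borda elimination}

Algorithm~\ref{alg:vbege} is VB-EGE with the constants $C=(2,4,4)$ for which
\citet{shan2026} state their theorem. Phase $\ell\ge1$ uses
\begin{equation}
\label{eq:schedule}
 L_\ell:=\log\frac{4Kd\ell^2}{\delta},\qquad
 n_\ell:=\lceil2\cdot4^\ell L_\ell\rceil,\qquad
 \rho_\ell:=\sqrt{\frac{L_\ell}{2n_\ell}}\le2^{-\ell-1}.
\end{equation}
We call $p\in S$ a \emph{leader of $S$ at $y$} if it maximizes
$\Delta_{i,S}(y)$ over $i\in S$, with the tie-breaking requirement that
$D_{p,S}(y)>0$ whenever some maximizer has positive depth.

\begin{algorithm}[htbp]
\caption{VB-EGE \citep{shan2026}}
\label{alg:vbege}
\begin{algorithmic}[1]
\State $A\gets[K]$, $\widehat\calP\gets\varnothing$.
\For{$\ell=1,2,\ldots$}
 \State Bring the number of focal comparisons for each $(i,r)\in A\times[d]$
        up to $n_\ell$.
 \State Let $\hb_{i,r}$ be the fraction of these $n_\ell$ comparisons won by $i$.
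 \While{$\max_{i\in A}\Delta_{i,A}(\hb)>4\rho_\ell$}
  \State Pick any leader $p$ of $A$ at $\hb$.
  \State \textbf{if} $D_{p,A}(\hb)=0$ \textbf{then} add $p$ to $\widehat\calP$.
  \State $A\gets A\setminus\{p\}$.
  \State \textbf{if} $|A|=1$ \textbf{then} add the last active model to
         $\widehat\calP$ and \textbf{return} $\widehat\calP$.
 \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:edge}, a model is deleted only when all its incident edges
are empirically heavy. This is what makes the deletion harmless.

\begin{lemma}[Deleting a leader]
\label{lem:deletion}
Let $x$ and $y$ be $\rho$-close on $S$, where $|S|\ge2$, and let $p$ be a
leader of $S$ at $y$ with $\Delta_{p,S}(y)>4\rho$. Then
\begin{enumerate}[label=(\roman*)]
\item $D_{p,S}(x)=0$ if and only if $D_{p,S}(y)=0$;
\item $D_{j,S\setminus\{p\}}(x)=D_{j,S}(x)$ for every $j\in S\setminus\{p\}$.
\end{enumerate}
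\end{lemma}

The case $x=y$ has the following consequence, which is not needed for the main
theorem. It shows that the inner loop can be run without recomputation or
tie-breaking. The fixed-confidence algorithm of \citet{kone2025} also
eliminates in one pass, but uses two different thresholds.

\begin{corollary}[One pass per phase]
\label{cor:onepass}
Let $A$ be the active set at the start of phase $\ell$, let $\hb$ be the
estimate of that phase, and put
$U:=\{i\in A:\Delta_{i,A}(\hb)\le4\rho_\ell\}$. On every sample path, the phase
adds to $\widehat\calP$ exactly the models $i\in A\setminus U$ with
$D_{i,A}(\hb)=0$. The algorithm stops if $U=\varnothing$, and otherwise
continues with active set $U$.
\end{corollary}

\section{Theoretical guarantees}
\label{sec:theory}

We now state the guarantees of \citet{shan2026}, with their original numbering.
Section~\ref{sec:upper} contains the main theorem, and Section~\ref{sec:lower}
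contains the lower bound that makes it minimax-optimal up to logarithms.

\subsection{Upper bound}
\label{sec:upper}

\begin{theorem}[Quantile upper bound; \citealp{shan2026}]
\label{thm:upper}
Let $B>0$ and $\delta\in(0,1)$, and let $\theta\in\Theta_{B,d}$ have
$\Delta_i^\theta>0$ for all $i$. Put
\[
 M_i^\theta:=1+\Bigl\lceil\log_2\frac4{\kappa_B\Delta_i^\theta}\Bigr\rceil,
 \qquad
 L_i^\theta(\delta):=\log\frac{4Kd(M_i^\theta)^2}{\delta},
 \qquad
 T_\theta:=dK+\frac{128d}{\kappa_B^2}\sum_{i=1}^K
   \frac{L_i^\theta(\delta)}{(\Delta_i^\theta)^2}.
\]
Then Algorithm~\ref{alg:vbege} satisfies
\[
 \P_\theta\bigl(\widehat\calP=\calP(\theta),\ \tau\le T_\theta\bigr)\ge1-\delta .
\]
In particular, it is $\delta$-correct on the instances of $\Theta_{B,d}$ with
positive gaps, and
$Q_{\theta,\delta}(\VBEGE)\le T_\theta
=\widetilde O\bigl(d\kappa_B^{-2}\sum_i(\Delta_i^\theta)^{-2}\bigr)$.
\end{theorem}

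The proof is in Appendix~\ref{app:upper}. While the estimates are accurate,
deletions leave the true depths unchanged, so every decision is correct. A
model that survives a phase lies on an empirically light edge. That edge is
also light for $b$ and for $\theta$, so the model has a small gap.

\subsection{Lower bound}
\label{sec:lower}

Let $\Theta_{B,d}(\Delta)$ consist of the instances in $\Theta_{B,d}$ whose
gaps are all at least $\Delta$. Let $\mathbf Q_{B,d}(\Delta,\delta)$ be the
infimum of $\sup_{\theta\in\Theta_{B,d}(\Delta)}Q_{\theta,\delta}(\mathsf A)$
over the algorithms $\mathsf A$ that are $\delta$-correct on this class.

\begin{theorem}[Minimax lower bound; \citealp{shan2026}]
\label{thm:lower}
If $0<\Delta\le\min\{1,B\}$ and $0<\delta<1/3$, then
\[
 \mathbf Q_{B,d}(\Delta,\delta)\ge\frac{d(K-1)}{\Delta^2}\kl(1-2\delta,\delta).
\]
\end{theorem}

Appendix~\ref{app:lower} gives a condensed form of the original
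change-of-measure proof, in which Lemma~\ref{lem:edge} replaces the calculation
of the gaps of the hard instances. The two theorems together determine the
minimax rate.

\begin{corollary}[Minimax optimality; \citealp{shan2026}]
\label{cor:minimax}
Under the hypotheses of Theorem~\ref{thm:lower},
\[
 \mathbf Q_{B,d}(\Delta,\delta)
 \le\sup_{\theta\in\Theta_{B,d}(\Delta)}Q_{\theta,\delta}(\VBEGE)
 \le dK+\frac{128dK}{\kappa_B^2\Delta^2}
 \log\frac{4Kd\lceil\log_2\frac8{\kappa_B\Delta}\rceil^2}{\delta}.
\]
Hence, for fixed $B$,
$\mathbf Q_{B,d}(\Delta,\delta)=\widetilde\Theta(dK\Delta^{-2}\log(1/\delta))$
as $\delta\downarrow0$, where the hidden factors are logarithmic in $K$, $d$
and $1/\Delta$.
\end{corollary}

\section{Limitations and future work}

We have simplified the analysis of VB-EGE, but we have not improved its bound,
which still needs positive gaps and still carries the factor $\kappa_B^{-2}$.
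The proof also relies on each model having a score vector, through the
superadditivity of margins, so it does not cover intransitive dominance
relations of the kind studied by \citet{cheng2027}.

Lemmas~\ref{lem:edge} and~\ref{lem:deletion} concern arbitrary arrays and do
not involve the comparison model. It would be interesting to see how far they
shorten the fixed-budget, linear and cost-aware analyses of
\citet{kone2024,kone2025} and \citet{xue2026}.

\subsection*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have
not been machine-checked.

\appendix

\section{Technical proofs}

\subsection{Supporting results}
\label{app:supporting}

\begin{proof}[Proof of Lemma~\ref{lem:borda}]
Since $\sigma(0)=1/2$, we have $b_{i,r}=f_r(\theta_{i,r})$ for every $i$, where
\[
 f_r(u):=\frac1{K-1}\Bigl(\sum_{k=1}^K\sigma(u-\theta_{k,r})-\frac12\Bigr).
\]
For $u$ between $\min_k\theta_{k,r}$ and $\max_k\theta_{k,r}$, every argument
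of $\sigma$ lies in $[-2B,2B]$, so $f_r'(u)\ge\kappa_B>0$. Hence $f_r$
preserves the order of the scores and multiplies each positive difference by at
least $\kappa_B$.
\end{proof}

Adding coordinate differences shows that $m_x(j,k)\ge m_x(j,i)+m_x(i,k)$.
Maximizing over $k\in S$ gives
\begin{equation}
\label{eq:triangle}
 D_{j,S}(x)\ge m_x(j,i)+D_{i,S}(x)\qquad(i,j\in S).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Suppress $x$ and $S$. If $D_i=0$, then $M(i,j)\ge0$ for all $j$, so
$w(i,j)=M(i,j)$ and the claim is Definition~\ref{def:gap}. If $D_i>0$, we must
show that the lightest incident edge has weight $D_i$. Outgoing edges satisfy
$w(i,j)\ge D_i$, with equality when $j$ dominates $i$. Incoming edges satisfy
$w(j,i)\ge D_j-m(j,i)\ge D_i$ by~\eqref{eq:triangle}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deletion}]
All depths, gaps and weights in this proof are taken in $S$.

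(i) By Definition~\ref{def:gap}, either $D_p(y)>4\rho$, or $m_y(p,j)<-4\rho$
for all $j\in S\setminus\{p\}$. By~\eqref{eq:perturb}, the depths $D_p(x)$ and
$D_p(y)$ are both positive in the first case and both zero in the second.

(ii) Fix $j\in S\setminus\{p\}$. We first show that $m_y(j,p)\le0$. Otherwise
$D_j(y)>D_p(y)\ge0$ by~\eqref{eq:triangle}, and Lemma~\ref{lem:edge} gives
$\Delta_j(y)=D_j(y)=w_y(j,p)\ge\Delta_p(y)$. So $j$ is a maximizer of positive
depth. The leader $p$ must then have positive depth too, and
$\Delta_p(y)=D_p(y)<D_j(y)=\Delta_j(y)$, a contradiction.

It follows that $w_y(j,p)=D_j(y)-m_y(j,p)$. By~\eqref{eq:perturb} and
Lemma~\ref{lem:edge},
\[
 D_j(x)-m_x(j,p)\ \ge\ w_y(j,p)-4\rho\ \ge\ \Delta_p(y)-4\rho\ >\ 0 .
\]
Thus $p$ does not attain the maximum that defines $D_j(x)$, and deleting $p$
leaves that maximum unchanged.
\end{proof}

\subsection{Proofs of main results}

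\subsubsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
\emph{Concentration.}
The algorithm uses only the outcomes of focal comparisons, and each outcome for
$(i,r)$ is $\operatorname{Bernoulli}(b_{i,r})$ given the past. We may therefore
draw them in advance as independent i.i.d.\ sequences, one for each $(i,r)$.
Hoeffding's inequality \citep{hoeffding1963} states that an average of $n$
independent $[0,1]$-valued variables differs from its mean by more than $\rho$
with probability at most $2e^{-2n\rho^2}$. So, outside an event of probability
at most
\[
 \sum_{\ell\ge1}2Kd\,e^{-L_\ell}=\sum_{\ell\ge1}\frac{\delta}{2\ell^2}<\delta,
\]
the estimate $\hb$ of every phase $\ell$ is $\rho_\ell$-close to $b$ on the
active set. Assume this from now on.

\emph{Correctness.}
Lemma~\ref{lem:deletion} applies to each deletion, with $x=b$, $y=\hb$ and
$S=A$. By part (ii), throughout the run,
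\begin{equation}
\label{eq:invariant}
 D_{i,A}(b)=D_i(b)\qquad\text{for all }i\in A.
\end{equation}
By part (i), a deleted model $p$ is therefore added to $\widehat\calP$ exactly
when $D_p(b)=0$. The last active model $i$ has $D_i(b)=D_{i,\{i\}}(b)=0$. So if
the algorithm stops, it returns $\calP(b)$, which equals $\calP(\theta)$ by
Lemma~\ref{lem:borda}.

\emph{Stopping time.}
Suppose that the algorithm starts phase $\ell\ge2$ with model $i$ active. Let
$A$ and $\hb$ be the active set and the estimate at the end of phase $\ell-1$,
so that $\Delta_{i,A}(\hb)\le4\rho_{\ell-1}$. By Lemma~\ref{lem:edge}, some
edge $e$ of $A$ incident to $i$ has $w_{\hb,A}(e)\le4\rho_{\ell-1}$. Using, in
order, Lemma~\ref{lem:edge}, \eqref{eq:scale}, \eqref{eq:invariant},
\eqref{eq:perturb}, the choice of $e$, and~\eqref{eq:schedule}, we get
\begin{equation}
\label{eq:chain}
 \kappa_B\Delta_i^\theta
 \le\kappa_Bw_\theta(e)
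 \le w_b(e)
 =w_{b,A}(e)
 \le w_{\hb,A}(e)+4\rho_{\ell-1}
 \le8\rho_{\ell-1}
 \le8\cdot2^{-\ell}.
\end{equation}
The bound $\kappa_B\Delta_i^\theta\le8\cdot2^{-\ell}$ also holds for $\ell=1$,
because the first two inequalities hold for any edge incident to $i$, and
$w_b(e)\le2$.

Every phase $\ell$ in which $i$ is active thus satisfies
$2^\ell\le8/(\kappa_B\Delta_i^\theta)$, and in particular $\ell\le M_i^\theta$.
Hence the algorithm stops. If $\ell$ is the last such phase, the number of
focal comparisons for each pair $(i,r)$ is
\[
 n_\ell\le1+2\cdot4^\ell L_\ell
 \le1+\frac{128\,L_i^\theta(\delta)}{\kappa_B^2(\Delta_i^\theta)^2}.
\]
Summing over $i\in[K]$ and $r\in[d]$ gives $\tau\le T_\theta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Let $\theta_{1,r}=0$ and $\theta_{i,r}=-\Delta$ for all $i\ge2$ and $r\in[d]$.
For each $i\ge2$ and $r\in[d]$, obtain $\lambda^{i,r}$ from $\theta$ by raising
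the entry $(i,r)$ to $\Delta$. Then $\calP(\theta)=\{1\}$, while
$i\in\calP(\lambda^{i,r})$.

All these arrays have range at most $2\Delta\le2B$, and their weights are
nonnegative integer multiples of $\Delta$. In each of them, every model is
either dominated or the unique best on some objective, so no weight is zero
by~\eqref{eq:weight}. By Lemma~\ref{lem:edge}, they all lie in
$\Theta_{B,d}(\Delta)$.

Let $\mathsf A$ be $\delta$-correct on this class. We may assume that
$T:=Q_{\theta,\delta}(\mathsf A)$ is finite, and we use the usual change of
measure \citep{kaufmann2016}. If $\mathsf A$ stops before round $T$, let it
repeat a fixed query until then. Write $\P^T_x$ for the law under $x$ of its
internal randomness and its first $T$ rounds. The event
$\{\tau\le T,\ \widehat\calP=\{1\}\}$ has probability at least $1-2\delta$
under $\theta$ and at most $\delta<1-2\delta$ under each $\lambda^{i,r}$. On
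the region $p>q$, the function $\kl(p,q)$ increases in $p$ and decreases in
$q$. The data-processing inequality therefore gives
\[
 \KL\bigl(\P^T_\theta\,\|\,\P^T_{\lambda^{i,r}}\bigr)\ge\kl(1-2\delta,\delta).
\]
On the other hand, $\psi(u):=\log(1+e^u)$ has $\psi''\le1/4$, so
\[
 \kl(\sigma(u),\sigma(v))=\psi(v)-\psi(u)-\psi'(u)(v-u)\le(u-v)^2/8 .
\]
Any given query is affected by at most two of the alternatives $\lambda^{i,r}$,
and each of those shifts its score difference by $2\Delta$. Summed over all
alternatives, the divergence of one round is thus at most
$2(2\Delta)^2/8=\Delta^2$. The chain rule for relative entropy now yields
\[
 d(K-1)\kl(1-2\delta,\delta)
 \le\sum_{i\ge2}\sum_{r\in[d]}
   \KL\bigl(\P^T_\theta\,\|\,\P^T_{\lambda^{i,r}}\bigr)
 \le T\Delta^2. \qedhere
\]
\end{proof}

\subsubsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the displayed bounds, apply Theorem~\ref{thm:upper} with
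$\Delta_i^\theta\ge\Delta$ and
$M_i^\theta\le\lceil\log_2(8/(\kappa_B\Delta))\rceil$. They match
Theorem~\ref{thm:lower} up to the stated factors, since $K-1\ge K/2$,
$\Delta\le1$, and $\kl(1-2\delta,\delta)\sim\log(1/\delta)$ as
$\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onepass}]
By Lemma~\ref{lem:deletion}(ii) with $x=y=\hb$, the empirical depths and
weights among the remaining models stay fixed during the inner loop. Call an
edge light if its weight is at most $4\rho_\ell$. By Lemma~\ref{lem:edge}, $U$
is the set of endpoints of light edges. Neither end of a light edge can be
deleted while the other is active, so all of $U$ survives. A model outside $U$
keeps a gap above $4\rho_\ell$, so the loop condition cannot fail while it is
active. If $U\ne\varnothing$, then $|U|\ge2$ and the loop ends with active set
$U$. If $U=\varnothing$, the loop runs until one model is left, and that model
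has depth zero. In both cases, the models added to $\widehat\calP$ are those of
depth zero outside $U$.
\end{proof}

\end{document}
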